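\documentclass{amsart}

\usepackage{amsmath,amssymb,enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Minimal training time under pruning]{The minimal training time of a linearized network under pruning schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the fixed-kernel model of network training, a pruning projection $P$ replaces the kernel $G=TT^*$ by the smaller kernel $TPT^*$. We ask how fast a residual $v$ can be made to decay when $P$ varies in time. For $\|G\|=1$, we prove that the least time needed to reduce $v$ by the factor $e^{-L}$ is $L+V(v)+o(1)$, and we give $V(v)$ in closed form in terms of the spectral measure of $v$. The condition number, which multiplies $L$ in unpruned training, thus becomes an additive cost. The formula holds in Hilbert space, and for invertible kernels it has a dimension-free error bound. The proof rests on an explicit solution of a Hamilton--Jacobi equation. We also find the optimal decay rate of an invariant task space when every projection must satisfy a task-capture condition, transfer the upper bound to Euler steps, and work out an example.
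\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

This paper is about how fast a linearized network can be trained when the only permitted intervention is to switch parameter directions off. Doing so never increases the instantaneous rate at which the loss falls. It does, however, turn the residual, and a residual that has been turned may decay faster afterwards. We determine the best outcome of this trade-off.

Let $T:H\to K$ be the Jacobian of a network at a reference parameter. In the neural tangent kernel (NTK) picture \cite{JGH}, the residual evolves under $e^{-tG}$, where $G=TT^*$. If only the directions in the range of an orthogonal projection $P$ are trained, the generator becomes $G_P=TPT^*\le G$. Jeong, Jorgensen, Kwon, Song and Tian \cite{JJKST} bound the difference between the two evolutions on a task space $M\subseteq K$, both for one projection and for a sequence of projections. Their basic hypothesis is the task-capture condition
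\begin{equation}\label{eq:capture}
\|(I-P)T^*u\|\le\epsilon\|T^*u\|,\qquad u\in\mathcal C_G(M),
\end{equation}
where $\mathcal C_G(M)$ is the smallest closed $G$-invariant subspace containing $M$. In that work, pruning is a source of error. Here we treat the sequence of projections as a control, and ask for the least time in which it can bring the residual below a given level.

Normalize $\|G\|=1$, and let $v$ be a unit vector with spectral measure $\mu_v$. The answer is expressed through $\chi(v):=\int\lambda^{-1}d\mu_v(\lambda)$ and
\begin{equation}\label{eq:V}
V(v):=2\bigl(\chi(v)-1\bigr)-\frac1\pi\int_0^1\sqrt{\frac{s}{1-s}}\,
\log\left(\int\frac{(1-s)\lambda}{1-s\lambda}\,d\mu_v(\lambda)\right)ds .
\end{equation}
The least time needed to reduce $v$ by the factor $e^{-L}$ is $L+V(v)+o(1)$ as $L\to\infty$. For example, if $Gv=v/\kappa$, then unpruned training takes time $\kappa L$, and no fixed projection does better. The best schedule takes time
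\[
L+\kappa-1+\sqrt{\kappa(\kappa-1)}+\log\bigl(\sqrt\kappa+\sqrt{\kappa-1}\bigr)+o(1).
\]
As in \cite{JJKST}, the projections need not be coordinate masks, and ours depend on $G$ and $v$. The result is therefore a sharp speed limit for the model, with no claim about computational cost.

We next relate this to earlier work. The closest precedent we know is due to Wang and Lu \cite{WL}, in the setting of thermal relaxation. They exhibit schedules in which temporarily suppressing parts of a positive generator speeds up relaxation, and they prove that nothing is gained when the parts commute. For Gaussian diffusions, a nonreversible drift can raise the convergence rate to the mean eigenvalue \cite{HHS,LNP}, and to the largest eigenvalue if the diffusion matrix may be changed as well \cite{GM,ArS}. In those results a skew part is added to the generator. Here every generator is symmetric and dominated by $G$, so rotation must be paid for with lost dissipation, and $V(v)$ is the exact price. That products of positive matrices can produce rotations goes back to Ballantine \cite{Bal}; see \cite{AG} for its use in control. Minimum-time problems for first-order optimization are studied in \cite{MKK,BGMZ}, where the controls are, respectively, combinations of past gradients and the speed along the gradient. We know of no earlier determination of the minimal time, or of the optimal rate under \eqref{eq:capture}, for schedules of projections.

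Our contributions are the following. First, we solve the Hamilton--Jacobi equation of the pruning problem explicitly and obtain a feedback law from the solution. Second, we deduce the formula for the minimal time, for every bounded Jacobian. Third, in finite dimensions, we find the optimal rate on an invariant task space under \eqref{eq:capture}. It is governed by the gaps of ratio $1-\epsilon^2$ in the spectrum. If a top eigenvector of $G$ is orthogonal to the task, then every $\epsilon>0$ allows the same rate as unrestricted pruning. Finally, we show that the acceleration persists for Euler steps of any size.

\subsection{Organization}

Section~\ref{sec:2} defines the minimal time and treats fixed projections. Section~\ref{sec:3} proves the Hamilton--Jacobi identity, and Section~\ref{sec:4} derives the main result, Theorem~\ref{thm:main}. Section~\ref{sec:5} deals with task spaces and task capture, and Section~\ref{sec:6} with Euler steps. The Appendix evaluates the results on the example of \cite{JJKST}.

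\section{Pruning schedules in the fixed-kernel model}\label{sec:2}

Let $H$ and $K$ be real Hilbert spaces, and let $T:H\to K$ be bounded and nonzero. A \emph{schedule} is a piecewise constant function $P(t)$, $t\ge0$, with finitely many jumps, whose values are orthogonal projections on $H$. Its propagator $U_P(t)$ is the solution operator of
\[
r'(t)=-TP(t)T^*r(t).
\]
It is a finite product of contractions $e^{-\Delta t_kG_{P_k}}$, as in \cite[Section~8]{JJKST} with the Jacobian held fixed. For a closed subspace $M\subseteq K$ and $L>0$, set
\[
\tau(M,L):=\inf\bigl\{t:\ \|U_P(t)|_M\|<e^{-L}\text{ for some schedule}\bigr\}.
\]
We write $\tau(v,L)$ when $M$ is spanned by a unit vector $v$.

The first lemma shows that nothing changes if one allows continuous schedules, or soft pruning in the sense of \cite[Remark~3.2]{JJKST}.

\begin{lem}\label{lem:relax}
Let $A(t)$, $0\le t\le t_1$, be a piecewise norm-continuous family of operators on $H$ with $0\le A(t)\le I$. Then the solution operator at time $t_1$ of $r'=-TA(t)T^*r$ is a norm limit of propagators $U_P(t_1)$.

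Moreover, $\tau=\tau_G$ depends on $T$ only through $G$, and
\begin{equation}\label{eq:mono}
\tau_{cG}=c^{-1}\tau_G\quad(c>0),\qquad \tau_G\le\tau_{G'}\quad(0\le G'\le G).
\end{equation}
\end{lem}

\begin{proof}
By Duhamel's formula, two solution operators with positive generators differ in norm by at most the integral of the norm of the difference of the generators. So we may assume that $A(t)$ is piecewise constant. A positive contraction $A$ is within $1/k$ of $k^{-1}\sum_{j=1}^k\mathbf 1_{[j/k,1]}(A)$, so we may also assume that each value is an average of projections. The Lie product formula now gives the first assertion.

If $0\le C\le TT^*$, then $C^{1/2}=TX$ for a contraction $X$, by Douglas's lemma \cite{Dou}. Hence $C=TAT^*$ with $A=XX^*$. This applies to every pruned kernel of a Jacobian whose kernel is $G'\le G$. Since the inequality defining $\tau$ is strict, the first assertion gives $\tau_G\le\tau_{G'}$. The case $G'=G$ shows independence of $T$, and the scaling rule is a change of time.
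\end{proof}

We will work on the parameter side. Put $B:=T^*T$. If
\begin{equation}\label{eq:z}
z'(t)=-P(t)Bz(t),
\end{equation}
then $r=Tz$ solves the residual equation. By polar decomposition, $\chi(v)<\infty$ exactly when $v\in\ran T$. In that case the solution $z_v$ of $Tz=v$ of least norm satisfies $\|z_v\|^2=\chi(v)$.

For comparison, we record what a single projection can achieve.

\begin{lem}\label{lem:fixed}
Let $v\in\ran T$ be a unit vector. The largest $\beta$ such that $\|e^{-tG_P}v\|=O(e^{-\beta t})$ for some fixed $P$ is $1/\chi(v)$.
\end{lem}

\begin{proof}
The projection onto the span of $z_v$ gives $G_P=vv^*/\chi(v)$, which attains this rate. Conversely, decay at a rate $\beta>0$ forces the spectral measure of $v$ for $G_P$ to be supported in $[\beta,\infty)$. Then $v=G_Pu$ with $\langle u,v\rangle\le1/\beta$. The vector $z=PT^*u$ solves $Tz=v$, so $\chi(v)\le\|z\|^2=\langle u,v\rangle\le1/\beta$.
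\end{proof}

Thus unpruned training has the rate $\min\operatorname{supp}\mu_v$, and the best fixed projection raises it to the harmonic mean of $\mu_v$. We will see that schedules raise it to $\|G\|$.

\section{A Hamilton--Jacobi identity}\label{sec:3}

Let $d\rho(s)=\pi^{-1}(s(1-s))^{-1/2}ds$ be the arcsine law on $(0,1)$. It has mean $1/2$, and
\begin{equation}\label{eq:stieltjes}
\int\frac{d\rho(s)}{a-s}=\frac1{\sqrt{a(a-1)}},\qquad a>1.
\end{equation}
We need the following property of $\rho$, which in probabilistic form is due to Van Assche \cite{VA}.

\begin{lem}\label{lem:arcsine}
For every Lipschitz function $f$ on $[0,1]$,
\[
\iint\frac{f(s)-f(t)}{s-t}\,d\rho(s)\,d\rho(t)=f(1)-f(0).
\]
\end{lem}

\begin{proof}
The left side is $\int f'\,dm$, where $m$ is the average over $(s,t)$ of the uniform distributions on the segments joining $s$ and $t$. Taking $f(x)=(a-x)^{-1}$ and using \eqref{eq:stieltjes}, we get
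\[
\int\frac{dm(x)}{(a-x)^2}=\frac1{a(a-1)}=\int_0^1\frac{dx}{(a-x)^2},\qquad a>1.
\]
Expanding in powers of $1/a$ shows that $m$ has the moments of Lebesgue measure on $[0,1]$. Hence the two measures coincide.
\end{proof}

Throughout this section, assume that $\|T\|\le1$. For $z\in H$ with $Bz\ne0$, set
\[
g:=Bz,\qquad \ell:=\langle Bz,z\rangle=\|Tz\|^2,\qquad
F(s):=\langle(I-sB)^{-1}g,g\rangle\quad(0\le s<1).
\]
Define
\begin{equation}\label{eq:Psi}
\begin{gathered}
D(z):=\frac{\|z\|^2}{\ell}-1,\qquad
J(z):=-\int s\log\frac{(1-s)F(s)}{\ell}\,d\rho(s),\\
\Psi(z):=\tfrac12\log\ell+2D(z)+J(z).
\end{gathered}
\end{equation}

\begin{lem}\label{lem:J}
The function $\Psi$ is continuous on $\{Bz\ne0\}$. One has $D\ge0$ and
\begin{equation}\label{eq:Jbound}
0\le J\le\int_0^D\Bigl(\sqrt{1+1/x}-1\Bigr)dx\le2\sqrt D.
\end{equation}
If $v\in\ran T$ is a unit vector, then $\Psi(z_v)=V(v)$.
\end{lem}

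\begin{proof}
Since $B\le I$, we have $D\ge0$. Let $\nu$ be the spectral measure of $Tz/\sqrt\ell$ for $G$, so that $\int f\,d\nu=\langle Bf(B)z,z\rangle/\ell$. Then
\[
\frac{(1-s)F(s)}{\ell}=\int\frac{1-s}{\lambda^{-1}-s}\,d\nu(\lambda),
\qquad \int\lambda^{-1}d\nu(\lambda)\le1+D.
\]
For $z=z_v$ we have $\ell=1$, $\nu=\mu_v$ and $D=\chi(v)-1$, which proves the last assertion. In general, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac{1-s}{1+D-s}\le\frac{(1-s)F(s)}{\ell}\le1 .
\end{equation}
Continuity follows by dominated convergence. Also,
\[
0\le J\le\int_0^D\!\!\int\frac{s}{1+x-s}\,d\rho(s)\,dx,
\]
and by \eqref{eq:stieltjes} the inner integral equals $\sqrt{1+1/x}-1\le x^{-1/2}$.
\end{proof}

We now specify an open set $\Omega\subseteq H$ on which $\Psi$ is differentiable. Let $E$ be the orthogonal projection onto $\ker(I-B)$, and put
\[
\Omega:=\{z:Bz\ne0\}\ \text{ if }\|B\|<1,\qquad
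\Omega:=\{z:Ez\ne0\}\ \text{ if }\|B\|=1.
\]
For $z\in\Omega$, set
\[
u_s:=\frac{(I-sB)^{-1}g}{F(s)},\qquad
y:=\frac{2z}{\ell}-\int u_s\,d\rho(s),\qquad
\gamma:=\lim_{s\uparrow1}\frac1{F(s)}\ge0 .
\]
We can write $u_s=R_sg/\langle R_sg,g\rangle$, with $R_s=(I-sB)^{-1}\ge I$ in the first case and $R_s=(1-s)(I-sB)^{-1}\ge E$ in the second. In both cases the $R_s$ are uniformly bounded. Hence $u_s$ is locally bounded and locally Lipschitz as a function of $z\in\Omega$, uniformly in $s$. In the second case $F(s)\ge\|Ez\|^2/(1-s)$, so $\gamma=0$.

\begin{thm}\label{thm:HJ}
The function $\Psi$ is $C^1$ on $\Omega$, and
\begin{equation}\label{eq:grad}
\langle y,g\rangle=1,\qquad \nabla\Psi=2y-\bigl(\|y\|^2+\gamma\bigr)g .
\end{equation}
Consequently, for every orthogonal projection $P$ on $H$,
\begin{equation}\label{eq:HJ}
1-\langle\nabla\Psi,Pg\rangle=\|y\|^2\,\Bigl\|Pg-\frac{y}{\|y\|^2}\Bigr\|^2+\gamma\|Pg\|^2 .
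\end{equation}
\end{thm}

\begin{proof}
Put $\phi:=1/F$, $c:=\int\phi\,d\rho$ and $\bar u:=\int u_s\,d\rho(s)$. By definition,
\begin{equation}\label{eq:us}
\langle u_s,g\rangle=1,\qquad sBu_s=u_s-\phi(s)g .
\end{equation}
The first relation gives $\langle y,g\rangle=2-1=1$. Since $\rho$ has mean $1/2$,
\[
\Psi=\log\ell+2D-\int s\log\bigl((1-s)F(s)\bigr)\,d\rho(s).
\]
The gradient of $\log F(s)$ with respect to $z$ is $2Bu_s$, and the bounds on $u_s$ permit differentiation under the integral. Using \eqref{eq:us}, we obtain
\begin{equation}\label{eq:grad2}
\nabla\Psi=\frac{2g}\ell+\frac{4z}\ell-\frac{4\|z\|^2}{\ell^2}g-2\bar u+2cg
=2y-\Bigl(\frac{4\|z\|^2}{\ell^2}-\frac2\ell-2c\Bigr)g .
\end{equation}

We next compute $\|y\|^2$. For $s\ne t$,
\[
(I-sB)^{-1}(I-tB)^{-1}=\frac{s(I-sB)^{-1}-t(I-tB)^{-1}}{s-t},
\]
and therefore
\[
\langle u_s,u_t\rangle=\frac{s\phi(t)-t\phi(s)}{s-t}
=\phi(s)+\phi(t)-\frac{s\phi(s)-t\phi(t)}{s-t}.
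\]
Since $u_s$ and $\phi$ are bounded, this identity shows that $s\phi(s)$ is Lipschitz. Its values at $0$ and $1$ are $0$ and $\gamma$, so Lemma~\ref{lem:arcsine} yields
\[
\|\bar u\|^2=2c-\gamma .
\]
By \eqref{eq:us}, $\langle z,u_s\rangle=\phi(s)\ell+s$, and hence $\langle z,\bar u\rangle=c\ell+\frac12$. Thus
\[
\|y\|^2=\frac{4\|z\|^2}{\ell^2}-\frac4\ell\Bigl(c\ell+\frac12\Bigr)+2c-\gamma
=\frac{4\|z\|^2}{\ell^2}-\frac2\ell-2c-\gamma .
\]
Together with \eqref{eq:grad2}, this proves \eqref{eq:grad}. Finally, $\langle g,Pg\rangle=\|Pg\|^2$, so both sides of \eqref{eq:HJ} equal $1-2\langle y,Pg\rangle+(\|y\|^2+\gamma)\|Pg\|^2$.
\end{proof}

Along a solution of \eqref{eq:z}, the left side of \eqref{eq:HJ} is the derivative of $t+\Psi(z(t))$. So no schedule lowers $\Psi$ at more than unit speed. The next corollary gives a feedback that attains this speed.

\begin{cor}\label{cor:feedback}
Let $\|B\|=1$ and $z_0\in\Omega$, and let $P_z$ be the orthogonal projection onto the span of $y(z)$. The equation $z'=-P_zBz$, $z(0)=z_0$, has a solution in $\Omega$ for all $t\ge0$, and
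\[
\|Tz(t)\|\le e^{\Psi(z_0)-t},\qquad t\ge0.
\]
\end{cor}

\begin{proof}
Since $\langle y,g\rangle=1$, we have $P_zg=y/\|y\|^2$, which is locally Lipschitz on $\Omega$. We also have $\|y\|^{-2}\le\|g\|^2\le\ell$. Each $Eu_s$ is a positive multiple of $Ez$, so $\langle y,Ez\rangle\le2\|Ez\|^2/\ell$. Along a solution, therefore,
\[
\|z'\|\le\|z\|,\qquad \frac{d}{dt}\|Ez\|^2\ge-4\|Ez\|^2 .
\]
It follows that a solution on a bounded interval has a limit in $\Omega$ at the right endpoint, and so the solution is global. By \eqref{eq:HJ} with $\gamma=0$, we have $\Psi(z(t))=\Psi(z_0)-t$. Finally, $\log\|Tz\|\le\Psi(z)$ because $D,J\ge0$.
\end{proof}

\begin{rem}
The feedback can be realized by pruning at most one direction at a time. Indeed, $w:=g-P_zg$ satisfies $\langle w,g\rangle=\|w\|^2$, so the projection onto $w^\perp$ also sends $g$ to $P_zg$.
\end{rem}

\begin{rem}
The formula for $\Psi$ comes from classical mechanics. Put $\sigma=-\frac12\log\ell$ and $\xi=z/\sqrt\ell$, so that $\xi$ lies on the ellipsoid $\langle B\xi,\xi\rangle=1$. When $\sigma'>0$, equation \eqref{eq:z} gives $dt=\|d\xi/d\sigma-\xi\|^2d\sigma$. Up to a boundary term, the elapsed time is therefore the action of a particle on an ellipsoid in a central quadratic potential. This is one of Jacobi's problems that separate in elliptic coordinates; see \cite{Jac,Mos}. We found $\Psi$ by computing the action of the orbits that tend to the shortest axis. The proof above does not depend on that computation.
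\end{rem}

\section{Minimal-time estimates}\label{sec:4}

Formula \eqref{eq:V} defines $V(v)=V_G(v)\in[0,\infty]$ whenever $0\le G\le I$. By Lemma~\ref{lem:J}, it is finite exactly when $v\in\ran T$. Since $\lambda^{-1}$ decreases and $(1-s)\lambda/(1-s\lambda)$ increases in $\lambda$, we have
\begin{equation}\label{eq:Vmono}
V_{f(G)}(v)\le V_G(v)\qquad\text{if }\lambda\le f(\lambda)\le1\text{ on the spectrum of }G.
\end{equation}

\begin{thm}\label{thm:main}
Let $\|G\|=1$, and let $v\in K$ be a unit vector. Then
\begin{equation}\label{eq:upper}
\tau(v,L)\le L+V(v),\qquad L>0,
\end{equation}
and
\begin{equation}\label{eq:limit}
\lim_{L\to\infty}\bigl(\tau(v,L)-L\bigr)=V(v).
\end{equation}
If, in addition, $G\ge\kappa^{-1}I$ and $L>8+2\log\kappa$, then
\begin{equation}\label{eq:lower}
\tau(v,L)\ge L+V(v)-\frac{32}{L-2\log\kappa}.
\end{equation}
\end{thm}

\begin{proof}
We first prove \eqref{eq:upper}, for which we may assume that $v\in\ran T$. Suppose to begin with that $1$ is an eigenvalue of $G$, and hence of $B$. If $Ez_v\ne0$, then Corollary~\ref{cor:feedback} provides a norm-continuous family of projections for which the residual has norm at most $e^{V(v)-t}$. Lemma~\ref{lem:relax} then gives \eqref{eq:upper}.

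If $Ez_v=0$, choose a unit vector $e\in\ran E$ and put $g=Bz_v$, so that $e\perp g$. Run \eqref{eq:z} for a short time $t_0$ with the projection onto the span of $e+g$. The derivative of $\langle z,e\rangle$ at time $0$ is $-\|g\|^2/(1+\|g\|^2)\ne0$, so $z(t_0)\in\Omega$. Using the feedback from then on gives $\tau(v,L)\le t_0+L+\Psi(z(t_0))$. Now let $t_0\downarrow0$ and use the continuity of $\Psi$.

For general $G$ and $0<\theta<1$, the operator $G_\theta:=\min(G/\theta,1)$ has norm $1$ and has $1$ as an eigenvalue. Moreover, $\theta G_\theta\le G$. Apply the preceding case to the Jacobian $G_\theta^{1/2}$. By \eqref{eq:mono} and \eqref{eq:Vmono},
\[
\tau_G(v,L)\le\theta^{-1}\tau_{G_\theta}(v,L)\le\theta^{-1}\bigl(L+V_G(v)\bigr).
\]
Letting $\theta\uparrow1$ proves \eqref{eq:upper}.

We turn to \eqref{eq:lower}. It suffices to prove this inequality for kernels with $G\ge\kappa^{-1}I$ and $\|G\|<1$. Indeed, we can then apply it to $\theta G$, use $\tau_G=\theta\tau_{\theta G}$ and $V_{\theta G}\ge V_G$, and let $\theta\uparrow1$. By Lemma~\ref{lem:relax} we may take $H=K$ and $T=G^{1/2}$. Then $B=G$, $\Omega=H\setminus\{0\}$, and $D\le\kappa$ on $\Omega$.

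Consider a schedule for which the norm of the residual reaches $e^{-L}$, for the first time at $t_1$. Let $z$ solve \eqref{eq:z} with $z(0)=z_v$, and put $\sigma=-\frac12\log\ell$. Then
\[
\sigma(0)=0,\qquad\sigma(t_1)=L,\qquad\sigma'=\|Pg\|^2/\ell\in[0,1].
\]
Set
\[
R(t):=\int_t^{t_1}(1-\sigma')\ge0,\qquad d:=L+V(v)-t_1=V(v)-R(0).
\]
We have to bound $d$ from above, and may assume that $d>0$. By \eqref{eq:HJ}, the function $t+\Psi(z(t))$ is nondecreasing. It differs from $2D+J-R$ by a constant, and the latter equals $d$ at time $0$. Hence, by \eqref{eq:Jbound},
\begin{equation}\label{eq:dR}
d+R\le2D+2\sqrt D\qquad\text{on }[0,t_1].
\end{equation}
Let $b$ be the minimum of $\sqrt D$ on $[0,t_1]$. Then $0<d\le2b^2+2b$, and it remains to show that $b$ is small.

Differentiating $D$ and using the Cauchy--Schwarz inequality, we find
\begin{align*}
D'&=-\frac{2\langle z,Pg\rangle}{\ell}+2(1+D)\sigma'\\
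&\ge-2\sqrt{(1+D)\sigma'}+2(1+D)\sigma'\ge-1+(1+D)\sigma'.
\end{align*}
Together with \eqref{eq:dR}, this shows that $X:=D-R$ satisfies
\[
X'\ge D\sigma',\qquad -D-2\sqrt D\le X\le D .
\]
For real $x$, let $\omega(x)$ be the least $a\ge b^2$ with $-a-2\sqrt a\le x\le a$. Then $D\ge\omega(X)$, and so $\sigma'\le X'/\omega(X)$. We integrate this inequality. We have $\omega(x)=b^2$ on $[-b^2-2b,b^2]$, $\omega(x)=x$ for $x\ge b^2$, and $\omega(-q^2-2q)=q^2$ for $q\ge b$. Therefore
\begin{align*}
L\le\int_{-\kappa-2\sqrt\kappa}^{\kappa}\frac{dx}{\omega(x)}
&=\frac{2b^2+2b}{b^2}+\log\frac{\kappa}{b^2}+\int_b^{\sqrt\kappa}\frac{2q+2}{q^2}\,dq\\
&\le2+\frac4b+4\log\frac1b+2\log\kappa\le\frac8b+2\log\kappa .
\end{align*}
Thus $b\le8/(L-2\log\kappa)<1$, and $d\le4b$. This proves \eqref{eq:lower}.

Finally, for general $G$ and $0<\eta<1$, let $G^\eta:=\max(G,\eta)\ge G$. By \eqref{eq:mono} and \eqref{eq:lower},
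\[
\liminf_{L\to\infty}\bigl(\tau_G(v,L)-L\bigr)\ge V_{G^\eta}(v).
\]
As $\eta\downarrow0$, the right side increases to $V_G(v)$ by monotone convergence. With \eqref{eq:upper}, this proves \eqref{eq:limit}.
\end{proof}

\begin{cor}\label{cor:chi}
Let $\|G\|=\|v\|=1$. Then $\tau(v,L)-L$ is bounded if and only if $v\in\ran T$. In that case, with $\chi=\chi(v)$,
\begin{equation}\label{eq:chi}
2(\chi-1)\le V(v)\le\chi-1+\sqrt{\chi(\chi-1)}+\log\bigl(\sqrt\chi+\sqrt{\chi-1}\bigr),
\end{equation}
and the second inequality is an equality when $v$ is an eigenvector of $G$.
\end{cor}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:main}. For \eqref{eq:chi}, evaluate the integral in \eqref{eq:Jbound} at $D=\chi-1$. For an eigenvector, the first inequality in \eqref{eq:jensen} is an equality at $z=z_v$.
\end{proof}

\begin{rem}
For a kernel of arbitrary norm $\Lambda$, the minimal time is
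\[
\Lambda^{-1}\bigl(L+V_{G/\Lambda}(v)\bigr)+o(1).
\]
By Lemma~\ref{lem:relax} and its proof, the lower bounds hold for every evolution $r'=-C(t)r$ with piecewise norm-continuous $0\le C(t)\le G$. They therefore cover coordinate masks, layer freezing and soft pruning.
\end{rem}

\section{Optimal rates on the task space}\label{sec:5}

We now require one schedule to serve all of $M$, and we impose task capture. Throughout this section, $K$ is finite-dimensional, $G$ is invertible and not normalized, and the model is overparameterized in the sense that $\ker T\ne\{0\}$. Let $M\ne\{0\}$, $N:=\mathcal C_G(M)$ and $0<\epsilon\le1$. Call $P$ \emph{admissible} if it satisfies \eqref{eq:capture}, that is,
\[
\langle(G-G_P)u,u\rangle\le\epsilon^2\langle Gu,u\rangle,\qquad u\in N.
\]
Define $\tau_\epsilon(M,L)$ as before, using admissible projections only. For $\epsilon=1$ there is no restriction.

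Choose an orthonormal basis with $Ge_i=\lambda_ie_i$, each $e_i$ lying in $N$ or in $N^\perp$, and set
\[
I_i:=\begin{cases}\bigl((1-\epsilon^2)\lambda_i,\ \lambda_i\bigr),&e_i\in N,\\ (0,\lambda_i),&e_i\in N^\perp.\end{cases}
\]
We call the connected components of $\bigcup_iI_i$ \emph{clusters}. Let $\mathcal J$ be the lowest cluster containing an interval $I_i$ with $e_i\in N$, and put
\[
K_0:=\operatorname{span}\{e_i:I_i\subseteq\mathcal J\}.
\]
Inside a cluster, admissible schedules can produce any rotation, at the cost of a scalar factor.

\begin{lem}\label{lem:control}
For every $h\in SL(K_0)$ there are an admissible schedule, a time $t$ and a number $c>0$ such that $U_P(t)$ equals $ch$ on $K_0$ and $e^{-tG}$ on $K_0^\perp$.
\end{lem}

\begin{proof}
Let $\mathcal Q$ be the set of operators $Q=qq^*$ with $q\in K_0$, $Q\le G$, and $\langle Qu,u\rangle\le\epsilon^2\langle Gu,u\rangle$ on $N$. It contains $qq^*$ for all sufficiently small $q\in K_0$. Each $Q\in\mathcal Q$ equals $G-G_P$ for an admissible $P$. Indeed, $Q\le G$ gives $\|T^*G^{-1}q\|\le1$. Adding a vector of $\ker T$ produces a unit vector $f$ with $Tf=q$, and we take $P=I-ff^*$.

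We use only these projections. They leave the flow on $K_0^\perp$ unchanged, so from now on we restrict all operators to $K_0$, whose dimension $n$ we may assume to be at least $2$. The propagators, rescaled to have determinant $1$, form a semigroup $\Gamma\subseteq SL(K_0)$. Let $\mathcal S$ be the closure in $GL(K_0)$ of the set of positive multiples of elements of $\Gamma$. It is a semigroup, and by the Lie product formula it contains $e^{-t(G-Q)}$ for $t\ge0$ and $Q\in\conv\mathcal Q$.

Join two indices belonging to $K_0$ by an edge when their intervals meet. The resulting graph is connected. Consider an edge $\{i,j\}$ with $\lambda_j\le\lambda_i$, and let $K_{ij}=\operatorname{span}\{e_i,e_j\}$. Since $\lambda_j$ exceeds the left endpoint of $I_i$, the operator $Q_0=(\lambda_i-\lambda_j)e_ie_i^*$ satisfies $(1+a)Q_0\in\mathcal Q$ for some $a>0$. Hence $Q_0+Y\in\conv\mathcal Q$ for all sufficiently small $Y\ge0$. For small $a'>0$, the diagonal matrix
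\[
C:=G-Q_0-a'(e_ie_i^*+e_je_j^*)
\]
is scalar on $K_{ij}$, and $e^{-tC}e^{-tY}\in\mathcal S$ for all $t\ge0$ and all sufficiently small symmetric $Y$ supported on $K_{ij}$. Every real $2\times2$ matrix of positive determinant is a product of positive definite matrices \cite{Bal}. It follows that for each $h\in SL(K_{ij})$, extended by the identity,
\begin{equation}\label{eq:plane}
e^{-tC}h\in\mathcal S\qquad\text{for some }t\ge0.
\end{equation}

Taking quarter turns for $h$, we find in $\mathcal S$ a monomial matrix for the transposition of each edge. These transpositions generate the symmetric group. So $\mathcal S$ contains a monomial matrix $W$ whose permutation is an $n$-cycle. For every diagonal $\Delta\in\mathcal S$, the matrix $(\Delta W)^{2n}$ is a positive scalar, whence $\Delta^{-1}\in\mathcal S$. With $\Delta=e^{-tC}$, \eqref{eq:plane} now gives $SL(K_{ij})\subseteq\mathcal S$. Since the graph is connected, these subgroups generate $SL(K_0)$. Thus $\Gamma$ is dense in $SL(K_0)$.

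The traceless parts of the matrices $G-Q$, $Q\in\mathcal Q$, span the traceless symmetric matrices, which generate the Lie algebra $\mathfrak{sl}(K_0)$. By Krener's theorem \cite[Chapter~8]{AS}, the set attainable by piecewise constant controls in a bracket-generating system has nonempty interior. So $\Gamma$ contains a nonempty open set $O$. For any $h\in SL(K_0)$, the open set $O^{-1}h$ meets $\Gamma$, and therefore $h\in O\Gamma\subseteq\Gamma$.
\end{proof}

\begin{thm}\label{thm:task}
Assume that $M$ is invariant under the orthogonal projection onto $K_0$. This holds, in particular, if $M$ is $G$-invariant or if there is only one cluster. Let $k=\dim(M\cap K_0)$, and let $\beta$ be the mean of the $k$ largest eigenvalues of $G|_{K_0}$, counted with multiplicity. Then there is a constant $C_0$, independent of $L$, such that
\[
\frac L\beta\le\tau_\epsilon(M,L)\le\frac L\beta+C_0,\qquad L>0.
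\]
\end{thm}

\begin{proof}
Let $b=\sup\mathcal J$. Let $K_-$ and $K_+$ be the spans of the $e_i$ with $\lambda_i\le b$ and $\lambda_i>b$, respectively, and put $G_-=G|_{K_-}$. Then $\beta$ is also the mean of the $k$ largest eigenvalues of $G_-$. By the hypothesis and the choice of $\mathcal J$, we have $M=M_0\oplus M_1$ with $M_0=M\cap K_0$ and $M_1\subseteq K_+$. Here $M_0\ne\{0\}$, since otherwise $N\perp K_0$.

We first prove the upper bound. Choose a rotation $h_0$ of $K_0$ that maps $M_0$ onto the span of $k$ leading eigenvectors of $G|_{K_0}$. Choose a rotation $h_1$ of $K_0$ that permutes these eigenvectors cyclically, up to sign. By Lemma~\ref{lem:control}, admissible schedules of some lengths $t_0,t_1$ realize $c_0h_0$ and $c_1h_1$. Here $c_0,c_1\le1$, because propagators are contractions. Interposing unpruned intervals, we realize
\[
\bigl(c_1h_1e^{-tG/k}\bigr)^kc_0h_0
\]
on $K_0$ in time $t+t_0+kt_1$. Each of the $k$ coordinates spends time $t/k$ at each of the $k$ eigenvalues, so the norm on $M_0$ is at most $e^{-\beta t}$. On $M_1$ the flow is unpruned and decays at a rate greater than $b\ge\beta$. The two images are orthogonal. Hence we may take $C_0=t_0+kt_1$.

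For the lower bound, note that $b$ belongs to no $I_i$. So $\lambda_i>b$ implies $e_i\in N$ and $(1-\epsilon^2)\lambda_i\ge b$. For admissible $P$, the compressions $C_\pm$ of $G_P$ to $K_\pm$ therefore satisfy
\[
C_-\le G_-\le bI,\qquad C_+\ge bI .
\]
Given an admissible schedule, let $Z_\pm(t):M_0\to K_\pm$ be the components of $U_P(t)|_{M_0}$, and put $W=Z_-^*Z_--Z_+^*Z_+$. Then $W(0)=I$. The off-diagonal blocks of $G_P$ cancel in the derivative of $W$, leaving
\[
W'=-2Z_-^*C_-Z_-+2Z_+^*C_+Z_+\ge-2bW+2Z_-^*(bI-G_-)Z_- .
\]
In particular $e^{2bt}W$ is nondecreasing, so $0<W\le Z_-^*Z_-$. Let $\Pi$ be the orthogonal projection onto the $k$-dimensional range of $Z_-$. Using $W^{-1}\ge(Z_-^*Z_-)^{-1}$ and then Ky Fan's inequality, we get
\[
(\log\det W)'\ge-2bk+2\tr\bigl(\Pi(bI-G_-)\bigr)=-2\tr(\Pi G_-)\ge-2k\beta .
\]
Hence $\|U_P(t)|_M\|^{2k}\ge\det W(t)\ge e^{-2k\beta t}$, which gives the lower bound.
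\end{proof}

\begin{cor}\label{cor:kyfan}
Let $M$ be any subspace of dimension $m\ge1$, and order the eigenvalues of $G$ as $\lambda_1\ge\lambda_2\ge\cdots$. Suppose that either
\begin{enumerate}[(i)]
\item $\lambda_{i+1}>(1-\epsilon^2)\lambda_i$ for all $i<\dim K$, as is the case when $\epsilon=1$; or
\item some eigenvector for $\lambda_1$ is orthogonal to $M$.
\end{enumerate}
Then
\[
\tau_\epsilon(M,L)=\frac{mL}{\lambda_1+\dots+\lambda_m}+O(1).
\]
\end{cor}

\begin{proof}
In case (i), consecutive intervals overlap. In case (ii), the eigenvector lies in $N^\perp$, so one of the intervals is $(0,\lambda_1)$. In both cases there is one cluster, and $K_0=K$.
\end{proof}

\begin{rem}
For small $\epsilon$, \cite[Theorem~8.4]{JJKST} bounds the absolute deviation of an admissible schedule from the unpruned flow on a fixed interval. Case (ii) shows that the same hypothesis need not keep the exponential decay rates close, however small $\epsilon$ is. We have not determined the constant term in Theorem~\ref{thm:task}, apart from the case $\dim M=\epsilon=1$ covered by Theorem~\ref{thm:main}.
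\end{rem}

\section{A discrete Euler counterpart}\label{sec:6}

The schedules obtained from Lemma~\ref{lem:relax} may switch rapidly. For a single residual, one projection per step of gradient descent is enough. We return to general $H$ and $K$.

\begin{cor}
Let $\|G\|=1$ and $\ker T\ne\{0\}$. Let $v\in\ran T$ be a unit vector, let $\eta,L>0$, and let $k$ be an integer with $k\eta>L+V(v)$. Then there are orthogonal projections $P_0,\dots,P_{k-1}$ such that
\[
\|(I-\eta G_{P_{k-1}})\cdots(I-\eta G_{P_0})v\|<e^{-L}.
\]
\end{cor}

\begin{proof}
By \eqref{eq:upper}, some schedule $P(t)$ has a residual $r(t)$ with $r(0)=v$ and $\|r(k\eta)\|<e^{-L}$. Put $r_j=r(j\eta)$ and $w_j=\int_{j\eta}^{(j+1)\eta}P(t)T^*r(t)\,dt$, so that $r_{j+1}=r_j-Tw_j$. By the Cauchy--Schwarz inequality,
\[
\|w_j\|^2\le\eta\int_{j\eta}^{(j+1)\eta}\|PT^*r\|^2dt
=\frac\eta2\bigl(\|r_j\|^2-\|r_{j+1}\|^2\bigr)\le\eta\langle T^*r_j,w_j\rangle .
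\]
Adding a vector of $\ker T$ to $w_j$ changes neither $Tw_j$ nor the last expression. We may thus arrange that $\|w_j\|^2=\eta\langle T^*r_j,w_j\rangle$. The projection $P_j$ onto the span of $w_j$ then satisfies $\eta P_jT^*r_j=w_j$, that is, $r_{j+1}=(I-\eta G_{P_j})r_j$.
\end{proof}

We do not claim that this number of steps is optimal.

\appendix

\section{A worked example}

The example in \cite[Appendix~A]{JJKST} has $H=\mathbb R^4$, $K=\mathbb R^3$, and
\[
G=\operatorname{diag}(36,4,1),\qquad M=\operatorname{span}\{e_2,e_3\}.
\]

We begin with single residuals. If $v$ is a unit vector with $Gv=\lambda v$, then Jensen's inequality gives $\|e^{-tG_P}v\|\ge e^{-t\langle G_Pv,v\rangle}\ge e^{-t\lambda}$. So no fixed projection helps. Theorem~\ref{thm:main} and Corollary~\ref{cor:chi}, applied to $G/36$, give the following times for a reduction by $e^{-L}$.
\begin{center}
\begin{tabular}{c|c|c|c}
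$v$ & $\chi$ & unpruned, or best fixed $P$ & best schedule\\
\hline
$e_2$ & $9$ & $L/4$ & $(L+18.248\ldots)/36+o(1)$\\
$e_3$ & $36$ & $L$ & $(L+72.974\ldots)/36+o(1)$
\end{tabular}
\end{center}

On the task space $M$, the unpruned rate is $1$. Since $e_1\perp M$, Corollary~\ref{cor:kyfan} shows that the optimal rate is $(36+4)/2=20$ for every $\epsilon>0$. The gain comes mainly from the mode $36$, which the unpruned task dynamics never visits.

If the task space is enlarged to $K$, the capture condition constrains that mode too. The intervals of the eigenvalues $1$ and $4$ then meet exactly when $\epsilon^2>3/4$, and those of $4$ and $36$ exactly when $\epsilon^2>8/9$. By Theorem~\ref{thm:task}, the optimal rate is
\[
\beta=\begin{cases}1,&0<\epsilon^2\le3/4,\\ 5/2,&3/4<\epsilon^2\le8/9,\\ 41/3,&8/9<\epsilon^2\le1.\end{cases}
\]

\end{document}
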